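\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\PD}{\mathbb{P}_{\mathcal{D}_k}}
\newcommand{\ED}{\mathbb{E}_{\mathcal{D}_k}}

\begin{document}

\title{A short proof of consistency and optimality\\ for an aggregation type classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the consistency and optimality theorems for the nonlinear aggregation classifier of Cholaquidis, Fraiman, Kalemkerian and Llop. Both follow from one lemma on majority votes, whose only probabilistic tool is Markov's inequality. The resulting bounds hold for all sample sizes and need fewer assumptions. The optimality theorem is proved for the whole range of the agreement parameter in which it is true, and a counterexample covers the remaining values.
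\end{abstract}

\noindent\textit{Key words}: Functional data; supervised classification; non-linear aggregation; majority vote.

\section{Introduction}

Several classifiers can be combined by letting them decide which training points are relevant to a new observation, and then taking a majority vote among those points. This idea is due to Mojirsheibani \cite{M99,M02}. It was carried over to regression by Biau et al.\ \cite{cobra}; see \cite{BM,FM} for other variants. Cholaquidis, Fraiman, Kalemkerian and Llop \cite{CFKL14} studied it for functional data, allowing a fraction $\alpha$ of the $M$ classifiers to disagree. Their first theorem gives consistency, with rates, when enough of the classifiers approach the Bayes rule. Their second says that the aggregate is asymptotically as good as the best of the $M$.

The closest proofs we know are those of \cite{CFKL14} and of its later version \cite{CFKL16}. Both obtain the first theorem by showing that a signed vote has positive mean, through a chain of estimates on conditional probabilities, and then applying Hoeffding's inequality. The second theorem has a separate proof. In \cite{CFKL16} it is stated for $\alpha=0$, and its rates come from a three-case analysis that uses the Hoeffding and Berry--Esseen inequalities.

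We keep the signed vote, but we measure every set by $|2\eta-1|\,d\mu$, where $\eta$ is the regression function and $\mu$ the law of the data. This one measure gives both the cost of misclassifying a set and the strength of the vote coming from it. The mean of the vote is then bounded in one line, and sets with a weak vote need no analysis because they cost little. Both theorems become instances of the same lemma. The ingredients are classical: the excess risk formula \cite[Theorem 2.2]{DGL} and the exponential moment method of Chernoff and Hoeffding \cite{H}. Exponential convergence of the majority rule on a finite space, which underlies the second theorem, is also classical; see Glick \cite{G} and, for background, \cite[Chapter 27]{DGL}. None of these results is assumed below.

Section \ref{setup} recalls the classifier and Section \ref{results} states the two theorems. Section \ref{example} shows that the optimality theorem, which \cite{CFKL14} states without restricting $\alpha$, is false for $\alpha\ge 1/M$. The proofs of the theorems are in the Appendix.

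\section{The setup}\label{setup}

Let $\mathcal{F}$ be a complete separable metric space, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be iid in $\mathcal{F}\times\{0,1\}$. We write $\mu$ for the law of $X$, and
\[
\eta(x)=\mathbb{P}(Y=1|X=x),\qquad g^*=\mathbb{I}_{\{\eta>1/2\}},\qquad L^*=\mathbb{P}(g^*(X)\ne Y).
\]
The first $k$ pairs, denoted by $\mathcal{D}_k$, are used to train classifiers $g_{1k},\dots,g_{Mk}:\mathcal{F}\to\{0,1\}$, and we put $\mathbf{g_k}=(g_{1k},\dots,g_{Mk})$. The other $l=n-k\ge1$ pairs vote. For $0\le\alpha<1$, the voters of $x$ are those lying in
\begin{equation}\label{voters}
N(x)=\Big\{u\in\mathcal{F}:\ \sharp\{m: g_{mk}(u)=g_{mk}(x)\}\ge(1-\alpha)M\Big\},
\end{equation}
and the aggregate classifier is
\begin{equation}\label{rule}
g_T(x,\alpha)=1\quad\Longleftrightarrow\quad \sum_{j=k+1}^n(2Y_j-1)\,\mathbb{I}_{\{X_j\in N(x)\}}>0 .
\end{equation}
This is the rule of \cite{CFKL14} with its denominator cleared. As there, a tie or an empty vote gives the label $0$.

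All sets and classifiers are assumed measurable. We condition on $\mathcal{D}_k$ throughout, writing $\PD$ and $\ED$, and we set $L(f)=\PD(f(X)\ne Y)$ for a classifier $f$ built from the sample. Define the measure
\[
\rho(A)=\int_A|2\eta-1|\,d\mu\ \le\ \mu(A).
\]
Given $X=x$, predicting $1-g^*(x)$ instead of $g^*(x)$ raises the probability of error by $|2\eta(x)-1|$. Hence
\begin{equation}\label{risk}
L(f)-L^*=\int\PD\big(f(x)\ne g^*(x)\big)\,\rho(dx).
\end{equation}
In particular, since $g_{mk}$ is determined by $\mathcal{D}_k$,
\begin{equation}\label{expert}
L(g_{mk})-L^*=\rho\{g_{mk}\ne g^*\}\le\PD\big(g_{mk}(X)\ne g^*(X)\big).
\end{equation}

\section{Asymptotic results}\label{results}

The first result bounds the excess risk of the aggregate by that of $R$ of the classifiers.

\begin{thm}\label{consistency}
Let $\alpha\in[0,1/2)$ and $(1-\alpha)M\le R\le M$. There is a constant $C>0$, depending only on the law of $(X,Y)$, such that for all $k$ and $l$,
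\begin{equation}\label{main}
0\le L\big(g_T(\cdot,\alpha)\big)-L^*\le 4\sum_{m=1}^R\big(L(g_{mk})-L^*\big)+e^{-Cl}.
\end{equation}
In particular:
\begin{itemize}
\item[a)] If $g_{mk}$ converges in probability to $g^*$ for $m=1,\dots,R$, then $L(g_T(\cdot,\alpha))\to L^*$ as $\min\{k,l\}\to\infty$.
\item[b)] If $\PD(g_{mk}(X)\ne g^*(X))=\mathcal{O}(\beta_{mk})$ for $m=1,\dots,R$, then
\[
L\big(g_T(\cdot,\alpha)\big)-L^*=\mathcal{O}\Big(\max\big\{e^{-Cl},\beta_{1k},\dots,\beta_{Rk}\big\}\Big).
\]
\end{itemize}
\end{thm}

\begin{rmk}
\begin{itemize}
\item[a)] Parts a) and b) are Theorem 1 of \cite{CFKL14,CFKL16}, without the assumption made there that $\mathbb{P}(Y=i|g^*(X)=i)>1/2$ for $i=0,1$. By (\ref{main}), it is also enough that the risks $L(g_{mk})$ converge to $L^*$.
\item[b)] Inequality (\ref{main}) holds for almost every $\mathcal{D}_k$, with nonrandom constants. So the conclusions hold almost surely, in probability or in mean, according to the sense in which $\PD(g_{mk}(X)\ne g^*(X))$ is assumed to be small.
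\end{itemize}
\end{rmk}

For the second result, define for $\nu\in\{0,1\}^M$ and $i\in\{0,1\}$
\[
p_\nu^i=\PD\big(\mathbf{g_k}(X)=\nu,\,Y=i\big),\qquad d_\nu=|p_\nu^1-p_\nu^0|,
\]
and let $L_k^*=\sum_\nu\min\{p_\nu^0,p_\nu^1\}$ be the Bayes risk for predicting $Y$ from $\mathbf{g_k}(X)$.

\begin{thm}\label{optimality}
Let $0\le\alpha<1/M$. For all $k$ and $l$,
\begin{equation}\label{opt}
0\le L\big(g_T(\cdot,\alpha)\big)-L_k^*\le\sum_{\nu}d_\nu\,e^{-l d_\nu^2/8}.
\end{equation}
Consequently,
\[
\lim_{l\to\infty}L\big(g_T(\cdot,\alpha)\big)=L_k^*\le\min_{1\le m\le M}L(g_{mk}).
\]
\end{thm}

\begin{rmk}
\begin{itemize}
\item[a)] Assumption $(\mathcal{H})$ of \cite{CFKL14} says that $d_\nu>0$ for every $\nu$, and it is not needed. Terms with $d_\nu=0$ vanish in (\ref{opt}), so for fixed $\mathcal{D}_k$ the convergence is always exponential. The rates in \cite{CFKL16} are exponential under $(\mathcal{H})$ and of order $l^{-1/2}$ without it.
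\item[b)] Since $d\,e^{-ld^2/8}\le2/\sqrt{l}$ for $d\ge0$, the bound in (\ref{opt}) is at most $2^{M+1}/\sqrt{l}$, uniformly in $\mathcal{D}_k$. Thus, for $\alpha<1/M$, one consistent classifier makes the aggregate consistent as $\min\{k,l\}\to\infty$.
\end{itemize}
\end{rmk}

\section{A small counterexample}\label{example}

The restriction on $\alpha$ in Theorem \ref{optimality} cannot be relaxed, even under $(\mathcal{H})$. Let $1/M\le\alpha<1$ and $\mathcal{F}=\{0,1\}^M$. Let $\mu$ put mass $2/3$ at the origin and spread the remaining $1/3$ uniformly over $\mathcal{F}$. Take $g_{mk}(x)$ to be the $m$-th coordinate of $x$, and $Y$ the first coordinate of $X$. Then $L(g_{1k})=0$, and $(\mathcal{H})$ holds because $d_\nu=\mu\{\nu\}>0$.

The point $z=(1,0,\dots,0)$ has label $1$. It agrees with the origin in $M-1\ge(1-\alpha)M$ coordinates, so the origin belongs to $N(z)$. With probability tending to one, more than half of $X_{k+1},\dots,X_n$ equal the origin, and then $g_T(z,\alpha)=0$. Therefore
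\[
\liminf_{l\to\infty}L\big(g_T(\cdot,\alpha)\big)\ge\mu\{z\}>0=\min_{1\le m\le M}L(g_{mk}).
\]
The proof in \cite{CFKL14} takes the voters of $x$ to be the points with $\mathbf{g_k}(X_j)=\mathbf{g_k}(x)$, which in general is valid only for $\alpha<1/M$.

\section{Concluding remarks}

The two theorems express the same fact: a majority vote is nearly optimal when, outside a set of small $\rho$-measure, the voters of a point are the members of its cell in a finite partition. For consistency the cells are the two Bayes classes. For optimality they are the values of $\mathbf{g_k}$, and the exceptional set is empty. We have not tried to optimize the constants.

\section{Appendix: Proof of results}

In the following lemma the sets $N(x)$ are arbitrary, provided they are fixed given $\mathcal{D}_k$. They need not have the form (\ref{voters}).

\begin{lem}\label{vote}
Let $g$ be the majority rule (\ref{rule}) with voter sets $N(x)$. Let $(F_i)$ be a finite partition of $\mathcal{F}$ with $g^*$ constant on each cell, and let $B\subset\mathcal{F}$ satisfy
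\begin{equation}\label{cell}
N(x)\setminus B=F_i\setminus B\qquad\text{for all $i$ and all } x\in F_i\setminus B.
\end{equation}
Then, with $a_i=\rho(F_i)$,
\[
0\le L(g)-L^*\le\sum_i\Big(2\rho(B)+a_i\,e^{-la_i^2/8}\Big).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{vote}]
We show that $F_i$ contributes at most the $i$-th summand to the integral in (\ref{risk}). The contribution never exceeds $a_i$, so we may assume that $t=a_i/2>\rho(B)$. Note that $t\le1/2$.

Fix $x\in F_i\setminus B$, put $\sigma=2g^*(x)-1$, and consider the conditionally iid votes
\[
\xi_j=\sigma\,(2Y_j-1)\,\mathbb{I}_{\{X_j\in N(x)\}}\in\{-1,0,1\},\qquad k<j\le n.
\]
The function $\sigma(2\eta-1)$ equals $|2\eta-1|$ on $F_i$ and is at least $-|2\eta-1|$ elsewhere. So, by (\ref{cell}),
\[
\ED\,\xi_j=\int_{N(x)}\sigma(2\eta-1)\,d\mu\ \ge\ \rho(F_i\setminus B)-\rho(B\setminus F_i)=a_i-\rho(B)>t.
\]
If $g(x)\ne g^*(x)$, then $\sum_j\xi_j\le0$, so each vote $+1$ can be paired with its own vote $-1$. There are at most $l/2$ pairs, and hence $\prod_j(1-t\xi_j)\ge(1-t^2)^{l/2}$. This product is always positive, and by independence its mean is at most $(1-t^2)^l$. Markov's inequality gives
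\[
\PD\big(g(x)\ne g^*(x)\big)\le(1-t^2)^{l/2}\le e^{-la_i^2/8}.
\]
Thus $F_i\setminus B$ contributes at most $a_ie^{-la_i^2/8}$, and $F_i\cap B$ at most $\rho(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
Take $F_i=\{g^*=i\}$ for $i=0,1$, and $B=\bigcup_{m\le R}\{g_{mk}\ne g^*\}$. Let $x,u\notin B$. If $g^*(u)=g^*(x)$, then at least $R\ge(1-\alpha)M$ classifiers give $x$ and $u$ the same label. Otherwise at most $M-R\le\alpha M<(1-\alpha)M$ do. So (\ref{cell}) holds, and the lemma gives
\[
0\le L\big(g_T(\cdot,\alpha)\big)-L^*\le4\rho(B)+a_0e^{-la_0^2/8}+a_1e^{-la_1^2/8}.
\]
By (\ref{expert}), $\rho(B)\le\sum_{m\le R}(L(g_{mk})-L^*)$. Since $a_0+a_1\le1$, we obtain (\ref{main}) with $C=\min\{a_i^2/8:a_i>0\}$, or with any $C$ if $a_0=a_1=0$. Parts a) and b) follow from (\ref{main}) and (\ref{expert}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimality}]
As $(1-\alpha)M>M-1$, the point $X_j$ votes for $x$ exactly when $\mathbf{g_k}(X_j)=\mathbf{g_k}(x)$. So, given $\mathcal{D}_k$, the aggregate is the majority rule for the pair $(\mathbf{g_k}(X),Y)$ on the space $\{0,1\}^M$, with voter sets $N(\nu)=\{\nu\}$. For this pair the Bayes risk is $L_k^*$, and $\rho\{\nu\}=d_\nu$. The lemma, with singletons as cells and $B=\emptyset$, gives (\ref{opt}), whose right side tends to zero as $l\to\infty$. Finally, each $g_{mk}(X)$ is a function of $\mathbf{g_k}(X)$, so $L_k^*\le L(g_{mk})$.
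\end{proof}

\end{document}
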